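# TIGHT BOUNDS ON THE NUMBER OF PIECES OF THE INTERSECTION VOLUME OF POLYTOPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $k$ polytopes in $\mathbb R^d$ are translated, the volume of their intersection is a piecewise-polynomial function of $m=d(k-1)$ variables. We determine the worst-case number of its polynomials for all fixed $d,k\ge2$. For convex polytopes with at most $n$ facets each, this number is $\Theta(n^{m(d+1)/2})$. For convex polytopes with at most $n$ vertices each, it is $\Theta(n^{m\lfloor d/2\rfloor\min\{k,(d+1)/2\}})$. The same two bounds hold for the number of equivalence regions of Fukuda and Uno. For unions of $n$ simplices with disjoint interiors, not necessarily connected, the number of polynomials is $\Theta(n^{m\min\{k,d+1\}})$.

**Key words:** polytope, volume, translation, chamber complex, upper bound theorem, lower bound

**Mathematics Subject Classification:** 52B05, 52B55, 68U05

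## 1 Introduction

Take two convex $n$-gons and slide one over the other. Their common area follows a single quadratic polynomial until a vertex of one polygon crosses an edge of the other. These events lie on $O(n^2)$ lines in the plane of translations, and the lines form $O(n^4)$ cells. This count is wasteful: de Berg et al. [5] proved that the worst-case number of combinatorially distinct placements is $\Theta(n^3)$. For two non-convex polygons, the order $n^4$ is correct [12].

Fukuda and Uno [8] considered $k$ polytopes in $\mathbb R^d$. They divided the space of translations, of dimension $m=d(k-1)$, into *equivalence regions*, on each of which the intersection volume is a polynomial. Their exact algorithms run through a hyperplane arrangement refining these regions, and they proposed enumerating the regions themselves as a way to gain efficiency. For polytopes with $n$ facets, each hyperplane is determined by at most $d+1$ facets, so the arrangement has $O(n^{m(d+1)})$ cells.

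Later algorithms for convex inputs [1, 2, 7, 10] use concavity to find the maximum without visiting most regions. To our knowledge, the order of the number of regions for convex polytopes was known only for $d=k=2$.

We determine it for all fixed $d,k\ge 2$. The worst-case number of distinct polynomials is $\Theta(n^e)$, with $e$ as follows.

| Each of the $k$ sets is | exponent $e$ |
|---|---|
| a convex polytope with at most $n$ facets | $m(d+1)/2$ |
| a convex polytope with at most $n$ vertices | $m\lfloor d/2\rfloor\min\{k,(d+1)/2\}$ |
| a union of at most $n$ simplices with disjoint interiors | $m\min\{k,d+1\}$ |

In the first two rows, the number of equivalence regions has the same order. For example, $k$ convex polygons give $\Theta(n^{3k-3})$, and two convex polytopes in $\mathbb R^3$ give $\Theta(n^6)$. Two convex polytopes in $\mathbb R^4$ give $\Theta(n^{10})$ in terms of facets and $\Theta(n^{16})$ in terms of vertices.

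Thus, for convex polytopes given by facets, the exponent $m(d+1)$ can be halved and no more, even if all regions with the same polynomial are merged. Our lower bounds are unconditional and apply to every method that lists the pieces of the volume function. They do not bound the time needed merely to find its maximum.

Section 2 collects definitions and basic facts. Section 3 proves the upper bounds by applying the upper bound theorem to a fiber product. Section 4 shows that different regions generically have different polynomials. Section 5 constructs the convex examples, and Section 6 treats the non-convex case.

## 2 Preliminaries

Implied constants depend only on $d$ and $k$. We put $r=\lfloor d/2\rfloor$. Polytopes are convex, and input polytopes are full dimensional. For a sequence $\mathcal P=(P_1,\dots,P_k)$ of sets and $h=(h_2,\dots,h_k)\in\mathbb R^m$, put $h_1=0$ and

$$I(h)=I_{\mathcal P}(h)=\bigcap_{i=1}^k(P_i+h_i),\qquad \Omega=\{h\mid I(h)\ne\emptyset\}.$$

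Let $\operatorname{pol}(\mathcal P)$ be the number of nonzero polynomials that agree with $\operatorname{vol}I(h)$ on some nonempty open set.

Let the $P_i$ be polytopes. As in [8], the *topological representation* of a vertex of $I(h)$ is the set of facets of the $P_i$ whose translates contain it. Two points of $\Omega$ are *equivalent* if they give the same set of topological representations of vertices. The classes are the *equivalence regions*, and $\operatorname{reg}(\mathcal P)$ is their number. The volume is a polynomial on each full dimensional region [8, Section 4], so $\operatorname{pol}(\mathcal P)\le\operatorname{reg}(\mathcal P)$.

The polytope $Z=\{(x,h)\mid x\in I(h)\}$ is affinely isomorphic to $P_1\times\dots\times P_k$, and its facets correspond to those of the $P_i$. Write $\pi$ for the projection onto the $h$-coordinates. The topological representations of vertices are the maximal sets of facets whose translates have a common point in $I(h)$. Hence two points are equivalent exactly when they lie in $\pi(F)$ for the same faces $F$ of $Z$. The regions are therefore the relative interiors of the cells of the *chamber complex* of $\pi:Z\to\Omega$, which is a polytopal subdivision of $\Omega$ [6, 13]. We call its closed cells, of any dimension, *chambers*.

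**Lemma 2.1** *For each chamber $\sigma$ and linear form $\zeta$ on $\mathbb R^d$, there is an affine map $s:\sigma\to\mathbb R^d$ such that $s(h)$ minimizes $\zeta$ over $I(h)$. In particular, $\min_{I(h)}\zeta$ is affine on $\sigma$.*

*Proof.* Take an optimal vertex for one $h$ in the relative interior of $\sigma$. Throughout the region there is a vertex with the same topological representation, and it is an affine function $s$ of $h$. By continuity, $s$ is feasible on all of $\sigma$, with these constraints tight. It is optimal because $\zeta$ is a nonnegative combination of their inner normals. ∎

The upper bound theorem [11] implies that a polytope of fixed dimension $D$ with at most $N$ facets, or at most $N$ vertices, has $O(N^{\lfloor D/2\rfloor})$ faces. We also use a standard consequence.

**Property 2.2** *Such a polytope has $O(N^{\lfloor D/2\rfloor})$ chains of faces.*

Indeed, by polarity we may assume that it has at most $N$ vertices. Pulling the vertices triangulates its boundary as the boundary complex of a simplicial polytope with equally many vertices. Every maximal chain of proper faces contains a chain of simplices of the same dimensions, and is determined by it.

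Finally, let $A_\nu$ and $A$ be closed convex sets, where $A$ has nonempty interior. We write $A_\nu\to A$ if

- (i) each interior point of $A$ lies in $A_\nu$ for all large $\nu$, and
- (ii) each accumulation point of a sequence $a_\nu\in A_\nu$ lies in $A$.

The recession cone of $A$ is denoted by $\operatorname{rec}A$.

**Lemma 2.3**

*(1) Finite intersections preserve convergence if the intersection of the limits has nonempty interior.*

*(2) If $A_\nu\to A$, $a_\nu\in A_\nu$, $s_\nu\to\infty$ and $a_\nu/s_\nu\to u$, then $u\in\operatorname{rec}A$.*

*(3) If $A_\nu\to A$ and a linear form $\zeta$ has a nonempty bounded set of minimizers on $A$, then $\inf_{A_\nu}\zeta\to\min_A\zeta$.*

*Proof.* Part (1) is immediate. For (2), take $b\in\operatorname{int}A$ and $\tau\ge0$. Then $(1-\tau/s_\nu)b+(\tau/s_\nu)a_\nu\to b+\tau u$, so $b+\tau u\in A$.

For (3), condition (i) gives $\limsup_\nu\inf_{A_\nu}\zeta\le\min_A\zeta$. Suppose that $\zeta(a_\nu)\le\min_A\zeta-\varepsilon$ along a subsequence, with $a_\nu\in A_\nu$ and $\varepsilon>0$. By (ii), $\|a_\nu\|\to\infty$. Now (2) gives a unit vector $u\in\operatorname{rec}A$ with $\zeta(u)\le0$, contrary to the assumption. ∎

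## 3 Upper Bounds on the Number of Equivalence Regions

**Theorem 3.1** *Let $P_1,\dots,P_k$ be convex polytopes.*

*(a) If each has at most $N$ facets, then $\operatorname{reg}(\mathcal P)=O(N^{m(d+1)/2})$.*

*(b) If each has at most $N$ faces in total, then $\operatorname{reg}(\mathcal P)=O(N^{mk})$.*

*Proof.* (a) Consider the fiber product

$$W=\{(x_1,\dots,x_m,h)\mid x_1,\dots,x_m\in I(h)\}.$$

This polytope has dimension $m(d+1)$ and at most $mkN$ facets. By Property 2.2 it has $O(N^{m(d+1)/2})$ chains of faces.

Every chamber belongs to a chain of chambers $\sigma_0\subset\dots\subset\sigma_m$ with $\dim\sigma_j=j$. At most $2^m$ such chains have the same sequence of affine hulls, because a given $j$-flat contains at most two $j$-chambers with a given common facet. It therefore suffices to find faces $G_0\subseteq\dots\subseteq G_m$ of $W$ with $\operatorname{aff}\pi(G_j)=\operatorname{aff}\sigma_j$.

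Choose $h^j$ in the relative interior of $\sigma_j$, and let $j\ge1$. If the projection of a face of $Z$ contains $h^j$, it contains $\sigma_j$ and hence $h^{j-1}$. Since the two points are inequivalent, some face $F$ of $Z$ has $h^{j-1}\in\pi(F)$ and $h^j\notin\pi(F)$. Choose a vertex $v_j$ of $I(h^{j-1})$ with $(v_j,h^{j-1})\in F$. Let $F_j\subseteq F$ be the face containing this point in its relative interior. Then

$$h^j\notin\operatorname{aff}\pi(F_j).\tag{1}$$

Otherwise, since $h^{j-1}$ is a relative interior point of $\pi(F_j)$, this set would contain a point of the open segment from $h^{j-1}$ to $h^j$. That point is equivalent to $h^j$, so $h^j\in\pi(F_j)$, a contradiction.

Apply Lemma 2.1 to $\sigma_m$ and a form whose unique minimizer on $I(h^{j-1})$ is $v_j$. This gives an affine map $s_j$ with $s_j(h^{j-1})=v_j$. Define the affine map

$$w:\sigma_m\to W,\qquad w(h)=(s_1(h),\dots,s_m(h),h),$$

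and let $G_j$ be the smallest face of $W$ containing $w(\sigma_j)$. Then $\sigma_j\subseteq\pi(G_j)$.

The condition $(x_j,h)\in F_j$ defines a face of $W$. This face contains $w(h^{j-1})$, hence $w(\sigma_{j-1})$, hence $G_{j-1}$. Thus $\pi(G_{j-1})\subseteq\pi(F_j)$, and (1) yields

$$0\le\dim\pi(G_0)<\dim\pi(G_1)<\dots<\dim\pi(G_m)\le m.$$

So $\dim\pi(G_j)=j$, and $\operatorname{aff}\pi(G_j)=\operatorname{aff}\sigma_j$ as required.

(b) For each of the at most $N^k$ nonempty faces $F$ of $Z$, write $\operatorname{aff}\pi(F)$ as an intersection of at most $m$ hyperplanes. Each facet of $\pi(F)$ is itself the projection of a face of $Z$. Hence every $\pi(F)$ is a union of faces of the arrangement of these $O(N^k)$ hyperplanes. The arrangement has $O(N^{mk})$ faces. ∎

## 4 Polynomials of Generic Polytopes

Different regions can have the same polynomial. We show that a perturbation removes all such coincidences.

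Suppose that the $P_i$ are all given by inequalities, or all given as convex hulls of points. Let $X$ be the list of all coefficients, or all coordinates. We call $\mathcal P$ *generic* if the entries of $X$ are algebraically independent over $\mathbb Q$. We write $X+h$ for the translated data.

**Theorem 4.1** *If $\mathcal P$ is generic, then distinct full dimensional regions have distinct volume polynomials.*

The proof detects vertices as poles of the volume under projective maps. The same phenomenon is known for moment generating functions of polytopes [9].

*Proof.* Let $h$ lie in a full dimensional region, and let $v$ be a vertex of $I(h)$. Let $F_i$ be the face of $P_i$ containing $v-h_i$ in its relative interior. The flats $\operatorname{aff}F_i+h_i$ meet only in $v$. So $\pi$ is injective on the face $F_1\times\dots\times F_k$ of $Z$, and the image contains the region. This face therefore has dimension $m$, which means

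$$\sum_i\operatorname{codim}F_i=d.\tag{2}$$

For each $i$, select $\operatorname{codim}F_i$ of the inequalities, or $\dim F_i+1$ of the points, that determine $\operatorname{aff}F_i$. Cramer's rule gives a rational map $\hat v$ of the data, with rational coefficients. It is defined whenever the selected data determine flats of these dimensions with exactly one common point, and it returns that point. In particular, it is defined at every translate of $X$.

Triangulate $I(h)$ without new vertices. Write its volume as a sum of signed determinants divided by $d!$, and replace each vertex $v$ by $\hat v$. We obtain a rational function $R$ over $\mathbb Q$. As in [8, Section 4], the polynomial of the region is $u\mapsto R(X+u)$.

Let $h'$ lie in another full dimensional region, with rational function $R'$. Suppose that the two polynomials coincide. Then $R(X)=R'(X)$, and genericity gives $R=R'$.

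Exchanging $h$ and $h'$ if necessary, choose a vertex $v$ of $I(h)$ whose topological representation does not occur for $h'$. We claim that $\hat w(X+h)\ne v$ for every vertex $w$ of $I(h')$. Otherwise the faces $F_i'$ belonging to $w$ satisfy $v-h_i\in P_i\cap\operatorname{aff}F_i'=F_i'$, so $F_i\subseteq F_i'$. By (2), equality holds for every $i$, contrary to the choice of $v$.

We can thus choose an affine function $\ell$ that vanishes at $v$, is positive on $I(h)\setminus\{v\}$, and is nonzero at all these points $\hat w(X+h)$. Fix $b\in\operatorname{int}I(h)$, and consider the projective transformations

$$g_t(x)=\frac{x-b}{\ell(x)+t}\qquad(t>0).$$

Let $Y_t$ be the data obtained by applying $g_t$ to $X+h$. For all sufficiently small $t>0$, none of the finitely many points involved is sent to infinity. Hence $\hat w(Y_t)=g_t(\hat w(X+h))$ for every vertex $w$ of $I(h)$ or $I(h')$.

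By the choice of $\ell$, the value $R'(Y_t)$ stays bounded as $t\to0$. On the other hand, $g_t$ has positive denominator and positive Jacobian on $I(h)$, so $R(Y_t)=\operatorname{vol}g_t(I(h))$. For small $t$, this convex set contains a fixed ball about the origin and the point $(v-b)/t$. Its volume tends to infinity, contradicting $R=R'$. ∎

## 5 Constructing Polytopes with Many Regions

Our main result is the following.

**Theorem 5.1** *Fix $d,k\ge2$, and let $m=d(k-1)$. Over all sequences $\mathcal P$ of $k$ convex $d$-polytopes, the maxima of $\operatorname{pol}(\mathcal P)$ and of $\operatorname{reg}(\mathcal P)$ are both*

*(H) $\Theta(n^{m(d+1)/2})$ if each polytope has at most $n$ facets;*

*(V) $\Theta(n^{m\lfloor d/2\rfloor\min\{k,(d+1)/2\}})$ if each polytope has at most $n$ vertices.*

We assemble the examples from unbounded local models. A *gadget* is a sequence $\mathcal C=(C_1,\dots,C_k)$ of convex polyhedra in $\mathbb R^d$, where $C_i=\mathbb R^d$ is allowed. A *wall* of $\mathcal C$ is a set

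$$\Big\{h\ \Big|\ \bigcap_i(F_i+h_i)\neq\emptyset\Big\},$$

where the $F_i$ are nonempty faces of the $C_i$ whose direction spaces intersect in $\{0\}$. The gadget *separates* $h$ and $h'$ if some wall meets the segment between them and contains neither of them.

**Lemma 5.2** *Let $\mathcal C^1,\dots,\mathcal C^G$ be gadgets, $G\ge2$, and let $p^1,\dots,p^G\in\mathbb R^d$ be points, called their sites, such that*

$$p^{g'}-p^g\in\operatorname{int}\operatorname{rec}C_i^g\quad\text{for all } i \text{ and all } g'\ne g.\tag{3}$$

*Let $S\subset\mathbb R^m$ be a finite set in which every two points are separated by some gadget.*

*(H) If every $C_i^g$ has at most $n$ facets, there are polytopes with at most $Gn+2d$ facets each and $\operatorname{pol}(\mathcal P)\ge|S|$.*

*(V) If every $C_i^g$ is a limit of polytopes with at most $n$ vertices, there are polytopes with at most $Gn$ vertices each and $\operatorname{pol}(\mathcal P)\ge|S|$.*

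*Proof.* We first construct polytopes $P_i^\nu$ of the stated size and numbers $\lambda_\nu$ such that

$$P_i^\nu-\lambda_\nu p^g\to C_i^g\quad\text{for all } i,g.\tag{4}$$

In case (H), take $\lambda_\nu=\nu$ and $P_i^\nu=[-\nu^2,\nu^2]^d\cap\bigcap_g(C_i^g+\nu p^g)$. By (3), the two sides of (4) eventually agree on each bounded set.

In case (V), take polytopes $K_i^{g,\nu}\to C_i^g$ with at most $n$ vertices. Let $\lambda_\nu$ grow so fast that all $K_i^{g,\nu}/\lambda_\nu$ shrink to the origin, and put

$$P_i^\nu=\operatorname{conv}\bigcup_g(K_i^{g,\nu}+\lambda_\nu p^g).$$

Condition (i) for (4) is clear. For (ii) we may assume $C_i^g\ne\mathbb R^d$. A point of $P_i^\nu-\lambda_\nu p^g$ has the form $a_\nu+s_\nu u_\nu$, where $a_\nu\in K_i^{g,\nu}$, $s_\nu\ge0$, and $u_\nu$ is within $o(1)$ of $\operatorname{conv}\{p^{g'}-p^g\mid g'\ne g\}$. Suppose that such points converge to $z$. Passing to a subsequence, $u_\nu\to u\in\operatorname{int}\operatorname{rec}C_i^g$ and $s_\nu\to s\in[0,\infty]$. If $s=\infty$, Lemma 2.3(2) gives $-u\in\operatorname{rec}C_i^g$, which forces $C_i^g=\mathbb R^d$. So $s$ is finite, $a_\nu\to a\in C_i^g$, and $z=a+su\in C_i^g$. This proves (4).

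Now let $h,h'\in S$ be separated by a gadget $\mathcal C$, through a wall given by faces $F_i$. Let $h''=\theta h+(1-\theta)h'$ lie on the wall, $0<\theta<1$. Choose linear forms $\zeta_i$ whose sets of minimizers on $C_i$ are the $F_i$, and put $\zeta=\sum_i\zeta_i$. By (3), the polyhedron $I_{\mathcal C}(u)$ has nonempty interior for every $u\in\mathbb R^m$. We have

$$\mu(u):=\min_{I_{\mathcal C}(u)}\zeta\ \ge\ \sum_i\Big(\min_{C_i}\zeta_i+\zeta_i(u_i)\Big),$$

with equality exactly when $u$ is on the wall. The right side is affine in $u$, so

$$\mu(h'')<\theta\mu(h)+(1-\theta)\mu(h').\tag{5}$$

The minimizer at $h''$ is unique. Thus $\zeta$ is positive on the nonzero vectors of $\bigcap_i\operatorname{rec}C_i$, and the set of minimizers is bounded for every $u$. By (4) and Lemma 2.3, inequality (5) also holds with $\mathcal P^\nu$ in place of $\mathcal C$ for large $\nu$, and the three intersections have nonempty interior. Fix one $\nu$ that works for all pairs in $S$.

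By Lemma 2.3 again, these finitely many strict inequalities survive small changes of the polytopes and of $S$. Make the polytopes generic, and then move the points of $S$ into full dimensional regions. These regions are distinct by Lemma 2.1, and their polynomials are distinct by Theorem 4.1. ∎

Our gadgets are made from the functions

$$\varphi_N(x)=\max_{a=0,\dots,N}(2ax-a^2).$$

The graph of $\varphi_N$ has the $N$ vertices $(a+\frac12,\,a^2+a)$, $0\le a<N$. The next lemma approximates cylinders over such graphs with few vertices. Its first step is an unbounded variant of a construction of Bach, Disser, Huiberts and Mosis [4], which uses the deformed products of Amenta and Ziegler [3].

**Lemma 5.3** *Let $x_1,\dots,x_b,y$ be independent linear forms on $\mathbb R^d$, and let $\varepsilon_1,\dots,\varepsilon_b>0$. Let $N_l=n^{a_l}$, where $n\ge2$ and the $a_l$ are positive integers with sum $r$. Then*

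$$C=\Big\{y\ge\sum_{l=1}^b\varepsilon_l\varphi_{N_l}(x_l)\Big\}$$

*is a limit of polytopes with $O(n)$ vertices.*

*Proof.* Let $\psi$ be the piecewise-linear interpolant of $u^2$ at the integers. It is convex, and $\psi(u)-u^2$ is even and has period $1$. Put $D_N=\{(u,v)\mid0\le u\le N,\ v\ge\psi(u)\}$, so that

$$\varphi_N(x)=\max\{2ux-v\mid(u,v)\in D_N\}.$$

Let $M$ be a positive integer and $z\in[0,M]$. For $0\le j<n$, put $u_j=jM+z$ if $j$ is even and $u_j=(j+1)M-z$ if $j$ is odd. We claim that $(u,v)\in D_{nM}$ if and only if some $(z,w)\in D_M$ satisfies

$$u_0\le u\le u_{n-1},\qquad v-w\ge u^2-z^2-(u-u_j)(u-u_{j+1})\quad(0\le j\le n-2).\tag{6}$$

These inequalities are linear in $(u,v,z,w)$, since the quadratic terms cancel.

Assume (6), and choose $j$ with $u_j\le u\le u_{j+1}$. The $j$th right side is affine in $u$ and equals $\psi(u)-\psi(z)$ at both ends of this interval. By convexity, $v-w\ge\psi(u)-\psi(z)$. Hence $v\ge\psi(u)$, and also $v\ge w\ge0$ because $u\ge z$. Conversely, every $u\in[0,nM]$ equals some $u_i$ for a suitable $z$. All products $(u-u_j)(u-u_{j+1})$ are then nonnegative, so $w=\psi(z)$ satisfies (6) whenever $v\ge\psi(u)$. This proves the claim.

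By induction, $D_{n^a}$ is the projection of a polyhedron in $\mathbb R^{2a}$ with $O(n)$ inequalities. Take the product of these polyhedra for $a=a_1,\dots,a_b$, and let $(u^{(l)},v^{(l)})$ be the coordinates of $D_{N_l}$. Use the new coordinates

$$\xi_l=2\varepsilon_lu^{(l)},\qquad \tau=\sum_l\varepsilon_lv^{(l)},\qquad \omega\in\mathbb R^{d-b-1}.$$

Here $\omega$ lists $v^{(2)},\dots,v^{(b)}$, all auxiliary variables, and one zero coordinate if $d$ is odd. We obtain a polyhedron $Q\subset\mathbb R^d$ with $O(n)$ inequalities. On $Q$ we have $\tau\ge0$, and $(\xi,\omega)/(1+\tau)$ is bounded. Moreover, increasing $\tau$ alone does not leave $Q$.

Take $x_1,\dots,x_b,y$ as the first coordinates of $\mathbb R^d$. The translate of $C$ by $-1$ in the $y$-direction is

$$C'=\{\xi^Tx-y\le1+\tau\ \text{ for all }(\xi,\tau,\omega)\in Q\}.$$

Let $Q_\delta$ be the closure of $\{(\xi,-1,\delta\omega)/(1+\tau)\mid(\xi,\tau,\omega)\in Q\}$. This set is bounded and contains the origin. For $\delta>0$ it is the closure of an invertible projective image of $Q$, so it is a polytope with $O(n)$ inequalities. As $\delta\to0$, it tends in the Hausdorff metric to $Q_0$, whose polar is $C'$.

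Relax the inequalities of $Q_\delta$ slightly, so that the origin becomes interior and the limit is unchanged. The polars are then polytopes with $O(n)$ vertices. They converge to $C'$, because the support functions of the relaxed polytopes converge to that of $Q_0$ uniformly on bounded sets. ∎

*Proof (of Theorem 5.1).* The upper bounds follow from Theorem 3.1, since a polytope with $n$ vertices has $O(n^r)$ faces. For the lower bounds it suffices to use polytopes with $O(n)$ facets or vertices. Put $N=n$ in case (H) and $N=n^r$ in case (V).

**The common setting.** Choose unit vectors $p_{i,a}$, for $2\le i\le k$ and $1\le a\le d$, that form a basis for each $i$ and such that all $2m$ vectors $\pm p_{i,a}$ are distinct. The sites will be among these vectors.

A gadget at $\pm p_{i,a}$ consists of cylinders $K_0,\dots,K_{q-1}$ with *owners* $o(j)\in\{1,\dots,k\}$, where $o(0)=i$ and $o(1)=1$. Its polyhedron $C_{i'}$ is the intersection of the cylinders owned by $i'$, or $\mathbb R^d$ if there are none. In case (H) we put $o(j)=1$ for $j\ge2$. In case (V) we will have $q\le k$, and we take distinct owners.

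Every cylinder will have $O(n)$ facets in case (H), and will be an affine image of a set in Lemma 5.3 in case (V). So the size assumptions of Lemma 5.2 will hold.

Every cylinder at a site $p$ will have the form $\{y\ge f(x)\}$. Here $f$ is convex and piecewise linear, $x$ is a list of linear forms, and $y$ is a form close to $-p^T$. Since $-p^T(p'-p)>0$ for every other site $p'$, we can arrange that $y(p'-p)>0$. Condition (3) then holds once all the $x$-forms are multiplied by a sufficiently small positive number. We do this last; it affects none of the counts below.

Finally, put $\eta_1=1$ and $\eta_j=\eta$ for $j\ge2$, where $\eta$ is a small positive rational number.

**First construction: parallel walls.** Suppose that $d$ is odd, or that we are in case (V) with $k\le r$. Let $q=(d+1)/2$ in case (H), and $q=\min\{k,(d+1)/2\}$ in case (V). Then $q\ge2$ is an integer, and we need $N^{qm}$ polynomials.

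Put $s=d+1-q$. Since $q\le s\le qr$, we can split $\{1,\dots,s\}$ into blocks $B_0,\dots,B_{q-1}$ of sizes between $1$ and $r$. In case (H) the blocks are singletons. In both cases we can choose $N_l=n^{a_l}$, with integers $a_l\ge1$, so that $\prod_{l\in B_j}N_l=N$ for each $j$. Let $\varepsilon_1,\dots,\varepsilon_s>0$ be linearly independent over $\mathbb Q$.

At the site $p_{i,a}$, take a basis of forms $y_1,\dots,y_{q-1},x_1,\dots,x_s$, with $y_1=-p_{i,a}^T$ and all $y_j$ close to $y_1$. Put $y_0=\sum_{j\ge1}\eta_jy_j$ and

$$K_j=\{y_j\ge f_j(x)\},\qquad f_j(x)=\sum_{l\in B_j}\varepsilon_l\varphi_{N_l}(x_l).$$

Choose a breakpoint $c_l$ of each $\varphi_{N_l}$. This selects the face $\{x_l=c_l\ (l\in B_j),\ y_j=f_j(c)\}$ of $K_j$. The direction spaces of these faces intersect trivially. Their translates by the $h_{o(j)}$ meet exactly when

$$t_{i,a}(h):=y_0(h_i)-\sum_{j\ge1}\eta_jy_j(h_{o(j)})\ =\ \sum_{j\ge1}\eta_jf_j(c)-f_0(c).\tag{7}$$

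So (7) defines a wall. The $N^q$ choices of $c$ give distinct right sides, because the vertices of each $\varphi_{N_l}$ have distinct integer heights and the $\varepsilon_l$ are independent over $\mathbb Q$.

As $\eta\to0$, the form $t_{i,a}(h)$ tends to $-p_{i,a}^Th_i$. Hence, for small $\eta$, the $m$ forms $t_{i,a}$ are coordinates on $\mathbb R^m$. In each coordinate, choose one value from each of the $N^q+1$ open intervals cut out by the walls. Let $S$ be the resulting grid. Any two of its points are separated, and Lemma 5.2 gives at least $N^{qm}$ polynomials.

**Second construction: crossing walls.** It remains to treat $d=2r$, in case (H) and in case (V) with $k\ge r+1$. Put $q=r+1$. We need $\Omega(N^{m(d+1)/2})$ polynomials. As in the planar example of [5], we combine two interleaved convex chains with small clusters of vertices.

Let $A,B,E\subset\mathbb R^2$ be the epigraphs of

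$$\varphi_N(x),\qquad\varphi_N(x-\tfrac12)+x-\tfrac14,\qquad\varphi_N(-x),$$

respectively. For $c=0,\dots,N$, the boundaries of $A$ and $B$ cross at $x=c+\frac14$, in the interiors of edges of slopes $2c$ and $2c+1$. Let $\varepsilon_0,\dots,\varepsilon_r>0$ be small and linearly independent over $\mathbb Q$.

For each $i$ and each $a\le r$, take a basis of forms $x_1,y_1,\dots,x_r,y_r$ with $x_1=p_{i,a+r}^T$, $y_1=-p_{i,a}^T$, and all $y_j$ close to $y_1$. Define maps to $\mathbb R^2$ by

$$L_j=(x_j,y_j),\qquad L_0=\sum_{j\ge1}\eta_jL_j,\qquad \Lambda_{i,a}(h)=\sum_{j\ge1}\eta_jL_j(h_{o(j)})-L_0(h_i).$$

As $\eta\to0$, we have $\Lambda_{i,a}(h)\to-L_1(h_i)$. So for small $\eta$, the $m/2$ maps $\Lambda_{i,a}$ together form a linear isomorphism $\mathbb R^m\to(\mathbb R^2)^{m/2}$.

For each pair $(i,a)$ we use two gadgets with the same owners.

At $p_{i,a}$, take $K_0=L_0^{-1}(A)$ and $K_j=L_j^{-1}(\varepsilon_jE)$ for $j\ge1$. An edge $e$ of $A$ and vertices $w_1,\dots,w_r$ of $E$ give the wall

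$$\Lambda_{i,a}(h)\in e-\sum_{j\ge1}\eta_j\varepsilon_jw_j.$$

At $-p_{i,a}$, take $K_1=(-L_1)^{-1}(B)$ and $K_j=(-L_j)^{-1}(\varepsilon_jE)$ for $j\ne1$. An edge $e$ of $B$ and vertices $w_0,w_2,\dots,w_r$ of $E$ give the wall

$$\Lambda_{i,a}(h)\in e-\varepsilon_0w_0+\sum_{j\ge2}\eta_j\varepsilon_jw_j.$$

Both formulas follow by substitution into $L_0=\sum_{j\ge1}\eta_jL_j$. The direction spaces intersect trivially, because any $r$ of the maps $L_0,\dots,L_r$ have trivial common kernel.

In the plane of $\Lambda_{i,a}$, these walls form $N^r$ slight translates of $\partial A$ and $N^r$ slight translates of $\partial B$. For every integer slope $\beta\ge0$, the form $y-\beta x$ takes distinct rational values at the vertices $(-c-\frac12,\,c^2+c)$ of $E$. Thus the $N^r$ translates of each edge lie on distinct lines.

For small $\varepsilon_j$, each of the $N+1$ crossings therefore becomes a grid of $(N^r-1)^2$ open parallelograms. Each parallelogram is a component of the complement of the translated curves. Choose one point in each. This gives $\Omega(N^{d+1})$ points, and the segment between any two of them meets a translated edge containing neither.

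Let $S$ be the product of these point sets over the $m/2$ pairs $(i,a)$. Any two points of $S$ are separated, and $|S|=\Omega(N^{m(d+1)/2})$. Lemma 5.2 completes the proof. ∎

## 6 The Non-convex Case

Without convexity, the arrangement bound is attained.

**Theorem 6.1** *Fix $d,k\ge2$, and put $q=\min\{k,d+1\}$. Let each $P_i$ be a union, possibly disconnected, of at most $n$ $d$-simplices with disjoint interiors. The maximum of $\operatorname{pol}(\mathcal P)$ is $\Theta(n^{qm})$.*

*Proof.* The volume is the sum of the intersection volumes of all $k$-tuples of simplices, one from each $P_i$. In such a tuple, take $d$ facet hyperplanes with independent normals and one further facet inequality. The slack of this inequality at the common point of the hyperplanes is an affine function of $h$. It involves at most $q$ simplices, so there are $O(n^q)$ such functions in total. Their signs determine the topological representations of the vertices for every tuple. Hence the volume is a polynomial on each of the $O(n^{qm})$ open cells cut out by the nonconstant functions.

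For the lower bound, consider the $m$ pairs $g=(i,a)$ with $2\le i\le k$ and $1\le a\le d$. For each, choose independent forms $y_1,\dots,y_{q-1}$, distinct owners, and a form $t_g$ as on the left of (7), so that the $t_g$ are coordinates on $\mathbb R^m$. This needs only $q-1\le d$ and $q\le k$. Absorb $\eta_j$ into $y_j$, so that $y_0=y_1+\dots+y_{q-1}$. Complete $y_1,\dots,y_{q-1}$ to a basis by forms $z_l$.

With $J=\{0,\dots,n-1\}$ and a number $\gamma_g>0$, put

$$A_j=\gamma_g\big(n^jJ+[0,1/q]\big)\qquad(0\le j<q).$$

Take $K_0=\{-y_0\in A_0\}$ and $K_j=\{y_j\in A_j\}$ for $j\ge1$, and add the constraints $|z_l|\le1$ to $K_1$. A change of variables gives

$$\operatorname{vol}\bigcap_j(K_j+h_{o(j)})=c_g\,(\mathbf 1_{A_0}*\dots*\mathbf 1_{A_{q-1}})(t_g(h)),$$

where $c_g>0$ does not depend on $\gamma_g$. The convolution is a sum of $n^q$ terms, supported on the intervals $\gamma_g[\alpha,\alpha+1]$ for $\alpha=0,\dots,n^q-1$. On $\gamma_g[\alpha,\alpha+1/q]$ it equals $(t_g-\gamma_g\alpha)^{q-1}/(q-1)!$.

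We need only the bounded set of $h$ with $0\le t_g\le\gamma_gn^q$ for all $g$. Give each $K_j$ to its owner, and give $\mathbb R^d$ to every other index. Cut these sets by a cube so large that their translated intersection is unchanged for these $h$. Place the $m$ cubes far apart, and let $P_i$ be the union of the parts given to $i$. It can be triangulated with $O(n)$ simplices.

For every $(\alpha_g)\in\{0,\dots,n^q-1\}^m$, the volume now agrees on an open set with

$$\frac1{(q-1)!}\sum_gc_g(t_g-\gamma_g\alpha_g)^{q-1}.$$

If $q\ge3$, the coefficient of $t_g^{q-2}$ determines $\alpha_g$. If $q=2$, choose the numbers $c_g\gamma_g$ linearly independent over $\mathbb Q$; the constant term then determines all $\alpha_g$. In both cases there are $n^{qm}$ distinct polynomials. ∎

For $d=2$ and $k\ge3$, such unions attain the count $O(n^{6k-6})$ used for [8, Theorem 6.3]. They also show that the region count $O((kn^{dk+1})^d)$ used for [8, Theorem 6.4] is too small for unions of polytopes when $k\ge d+3$, since then $m(d+1)>d(dk+1)$. The arrangement in that argument lies in $\mathbb R^m$, so its outer exponent should be $m$ rather than $d$.

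## 7 Conclusion

For all fixed $d,k\ge2$, we determined the worst-case number of polynomials of the intersection volume in three input models. For convex polytopes with $n$ facets it is $\Theta(n^{(k-1)d(d+1)/2})$, which extends the cubic bound for two convex polygons. For generic convex inputs, no two full dimensional equivalence regions share a polynomial, so the decomposition of Fukuda and Uno cannot be coarsened.

Two questions remain. Our constants depend on $d$ and $k$, and the true growth when these parameters vary with $n$ is open. It would also be useful to know the order when the polytopes have very different sizes, as [5] provides for two polygons.
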